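\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\cP}{c_{\mathtt P}}
\newcommand{\cV}{c_{\mathtt V}}
\newcommand{\cI}{c_{\mathtt I}}
\newcommand{\fS}{\phi_{\mathtt S}}
\newcommand{\fR}{\phi_{\mathtt R}}
\newcommand{\Jt}{J_{\mathrm{tar}}}
\newcommand{\Jo}{J_{\mathrm{ord}}}
\newcommand{\Ju}{J_{\mathrm{uni}}}
\newcommand{\hb}{\hat\beta}
\newcommand{\U}{\mathcal U}

\title{Targeted versus uniform protection against epidemics\\ with reinfection risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Susceptible-Infected-Recovered-Infected (SIRI) model, susceptible and recovered individuals are infected at different rates $\beta$ and $\hb$. The optimal control problem of Maitra, Hota, Gupta and Hero nevertheless gives them one common protection input, which can reduce both rates to a fraction $m$. We let the two groups be protected separately, at the same linear costs, and ask which should come first and how much the common input loses. Under partial immunity ($\hb<\beta$), giving priority to the group at higher risk can be wrong. Whenever the recovery rate $\gamma$ lies strictly between $\hb$ and $\beta$, there are instances in which every optimal policy, for some time, protects the recovered more than the susceptible. Over instances with partial immunity and $\hb\le\gamma$, forbidding such policies multiplies the optimal cost by a worst-case factor of exactly $2-m$, and the factor for a common input is exactly $\max\{2-m,\beta/\hb\}$. For $\gamma<\hb<\beta$ we give upper bounds that may not be sharp. Under compromised immunity ($\hb>\beta$), priority by risk is optimal in every instance if and only if the ratio of protection cost to infection cost is at most an explicit threshold. In that range, the worst-case factor for a common input is exactly $\hb/\beta$. If the costs and $m$ are unrestricted, it is infinite.
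\end{abstract}

\section{Introduction}

During the COVID-19 pandemic, it was proposed that people who had recovered should be exempted from restrictions by means of immunity passports \cite{brown}. The principle behind this proposal is that protection is costly, and should therefore go first to those who are most likely to be infected. When recovery gives complete immunity, protecting the recovered is indeed useless. When reinfection is possible, the principle requires justification.

Exemption of the recovered has been studied by simulation in \cite{weitz}. Optimal lockdowns with and without a test for recovery were compared numerically in \cite{alvarez}, and large gains from targeting by age were computed in \cite{acemoglu}. These are calibrated studies, whose main models have lasting immunity. The SIRI model allows reinfection at a rate $\hb$ that differs from the rate $\beta$ of first infection \cite{gomes,pagliara}. Self-interested adoption of protection in this model is analyzed in \cite{satapathi}.

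The closest work is that of Maitra, Hota, Gupta and Hero \cite{maitra}. They formulate optimal protection and vaccination for the SIRI model, with costs proportional to the mass of the population that adopts each measure, and they exclude singular vaccination under certain conditions. In their problem, one protection input acts on both the susceptible and the recovered. Since the cost is charged per person, it remains meaningful when the two groups are treated differently. This raises two questions. \emph{Should the group at higher risk always be protected at least as much as the other? How much is lost by protecting both alike?} We are not aware of earlier answers for this model.

Our contributions are as follows. Call a policy \emph{risk-ordered} if it obeys the rule in the first question, and \emph{uniform} if it treats the groups alike. The \emph{loss} of a class of policies is its optimal cost divided by the unrestricted optimal cost. Let $\gamma$ be the recovery rate, and let $m\in(0,1)$ be the fraction of the infection risk that remains under full protection.
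\begin{enumerate}[(i)]
\item For $\hb<\beta$, the loss of risk-ordered policies is at most $\Lambda=\min\{1+(1-m)\hb/\gamma,\,1/m\}$, and that of uniform policies is at most $\max\{\Lambda,\beta/\hb\}$. This holds for all costs, horizons, initial states and vaccination capacities.
\item For all rates with $\hb<\gamma<\beta$, there are instances with no risk-ordered optimal policy. For given $\hb<\beta$, the worst-case losses over $\gamma\ge\hb$ are exactly $2-m$ and $\max\{2-m,\beta/\hb\}$. They do not tend to $1$ as $\hb\uparrow\beta$, although both losses equal $1$ when $\hb=\beta$.
\item For $\hb>\beta$, we find the exact range of costs in which risk-ordered policies are always optimal. In this range the worst-case loss of uniform policies is $\hb/\beta$. Over all costs and all $m$, both losses are unbounded.
\end{enumerate}

Section \ref{sec:model} introduces the model, and Section \ref{sec:ocp} sets up the optimal control problem. Partial and compromised immunity are treated in Sections \ref{sec:partial} and \ref{sec:comp}. Section \ref{sec:num} gives numerical examples, and Section \ref{sec:conc} states what remains open.

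\section{Controlled SIRI model with targeted protection}\label{sec:model}

Let $s$, $i$ and $r=1-s-i$ be the susceptible, infected and recovered fractions, with initial values $s_0>0$, $i_0>0$ and $r_0\ge0$. For $\beta,\hb,\gamma>0$, the dynamics are
\begin{equation}\label{eq:sys}
\dot s=-\beta asi-vs,\qquad \dot i=(\beta as+\hb br-\gamma)i,\qquad \dot r=(\gamma-\hb br)i+vs.
\end{equation}
The inputs are measurable functions of time. The vaccination rate is $v\in[0,\bar v]$, where $\bar v\ge0$. The inputs $a,b\in[m,1]$ are the unprotected fractions of the susceptible and of the recovered, so smaller values mean more protection. The model of \cite{maitra} is the case $a=b=u_{\mathtt P}$, with $m=u_{\mathtt{Pmin}}$. For $t>0$, the point $(s,i)$ lies in the open triangle $\Omega=\{s>0,\ i>0,\ s+i<1\}$.

We use the constants
\[
\eta=1-m,\qquad \delta=|\beta-\hb|,\qquad \rho=\max\{\beta/\hb,\ \hb/\beta\},
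\]
and the functions
\[
A=\beta s+\hb r,\qquad \pi=(1-a)s+(1-b)r,\qquad w=\beta(1-a)s+\hb(1-b)r.
\]
Thus $\pi$ is the protected mass, and
\begin{equation}\label{eq:log}
\frac{d}{dt}\log i=A-\gamma-w,\qquad 0\le w\le\max\{\beta,\hb\}\,\pi.
\end{equation}
We also use the classical change of clock $\theta(t)=\int_0^t i\,dt$ (see \cite{kendall}), and call $\theta$ the \emph{exposure}. When $v=0$, it makes the dynamics linear:
\begin{equation}\label{eq:clock}
\frac{ds}{d\theta}=-\beta as,\qquad \frac{dr}{d\theta}=\gamma-\hb br.
\end{equation}

The targeted, risk-ordered and uniform policies are those for which $(a,b)$ lies almost everywhere in, respectively,
\[
\U_{\rm tar}=[m,1]^2,\qquad \U_{\rm ord}=\U_{\rm tar}\cap\{(\beta-\hb)(a-b)\le0\},\qquad \U_{\rm uni}=\U_{\rm tar}\cap\{a=b\}.
\]

\begin{lemma}[Averaging the inputs]\label{lem:avg}
At a given state, let $\bar u=(\beta as+\hb br)/A$. Then $\bar u$ lies between $a$ and $b$, and the pair $(\bar u,\bar u)$ gives the same $\dot i$ as $(a,b)$. Its protected mass $(1-\bar u)(s+r)$ is at most $\rho\pi$, and is at most $\pi$ if $(a,b)\notin\U_{\rm ord}$.
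\end{lemma}

\begin{proof}
The first two claims are immediate. The bound $\rho\pi$ follows from $1-\bar u=w/A$ and $A\ge\min\{\beta,\hb\}(s+r)$. Finally, $\pi-(1-\bar u)(s+r)=sr(\beta-\hb)(a-b)/A$.
\end{proof}

\section{Optimal control problem}\label{sec:ocp}

Given a horizon $T>0$ and weights $\cP,\cV,\cI>0$, we minimize
\begin{equation}\label{eq:cost}
J=\int_0^T\big(\cP\pi+\cV vs+\cI i\big)\,dt
\end{equation}
subject to \eqref{eq:sys}. We write $\Pi=\int_0^T\pi\,dt$ and $N=\int_0^T i\,dt$. The optimal costs in the three classes satisfy $0<\Jt\le\Jo\le\Ju$, and $\Ju$ is the optimal cost of \cite{maitra}. If $\beta=\hb$, all three are equal, since the uniform policy $\bar u$ without vaccination reproduces $i$ and $\pi$.

\subsection{Existence of optimal policies}

The problem is affine in the inputs, and the input sets are compact and convex. Filippov's theorem \cite{liberzon} therefore gives an optimal policy in each class. After rescaling the inputs to fixed intervals, Gronwall's inequality shows that the optimal costs are continuous in $m$ and $\bar v$, including at $m=0$ and $\bar v=0$. Our examples use $\bar v=0$, and by continuity they persist for small $\bar v>0$.

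\subsection{Switching functions}

One proof needs an auxiliary system in which the susceptible are depleted faster. For $\nu\ge1$, replace the first equation in \eqref{eq:sys} by $\dot s=-\nu\beta asi-vs$, keep the second, and set $r=1-s-i$. The triangle $\Omega$ remains invariant. Unless stated otherwise, $\nu=1$.

Let $q$ and $p$ be the co-states of $s$ and $i$, and put $P=ip$. The Hamiltonian is
\begin{equation}\label{eq:H}
\mathcal H=\cP(1-i)+\cI i-\gamma P+as\fS+br\fR+vs(\cV-q),
\end{equation}
where
\[
\fS=\beta P-\nu\beta iq-\cP,\qquad \fR=\hb P-\cP.
\]
The co-state equations are
\begin{equation}\label{eq:adj}
\begin{aligned}
\dot q&=b\fR-a\fS+v(q-\cV), & q(T)&=0,\\
\dot P&=i\,(\cP-\cI+\nu\beta asq+b\fR), & P(T)&=0.
\end{aligned}
\end{equation}
By Pontryagin's principle for free terminal states \cite{liberzon}, optimal inputs minimize $\mathcal H$ almost everywhere, and the minimum is a constant $H$. In particular, $v(q-\cV)\ge0$. Near $T$ we have $a=b=1$ and $v=0$. Hence
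\begin{equation}\label{eq:Hpos}
H=\cI\, i(T)>0,
\end{equation}
and $P>0$ just before $T$. In the targeted class,
\begin{equation}\label{eq:psi}
a\fS=\psi(\fS),\qquad b\fR=\psi(\fR),\qquad\text{where }\psi(z)=\min\{z,mz\}.
\end{equation}
Note that $\psi$ is strictly increasing.

\subsection{Value functions}

We use the following standard facts (see \cite{bardi}). For a fixed policy, the solution of \eqref{eq:adj} gives the gradient $(q,p)$ of the cost with respect to the initial state. The derivative of the cost with respect to a parameter is the time integral of the corresponding derivative of $\mathcal H$. Wherever an optimal cost is differentiable, its derivative is that of the cost of any optimal policy.

In each class, the optimal cost $U(t,s,i)$ on $[t,T]$ is Lipschitz on $[0,T]\times\overline\Omega$. At interior points of differentiability, it satisfies $U_t+\min\mathcal H=0$ with $(q,p)=(U_s,U_i)$.

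\begin{lemma}[Verification]\label{lem:ver}
Let $K>0$, and let $U$ be Lipschitz on $[0,T]\times\overline\Omega$ with $U(T,\cdot)=0$. Suppose that, at almost every point and for all $(a,b,v)\in\U_{\rm tar}\times[0,\bar v]$,
\[
U_t+U_s\dot s+U_i\dot i+K(\cP\pi+\cV vs+\cI i)\ge0,
\]
with $\dot s,\dot i$ given by \eqref{eq:sys}. Then $U(0,s_0,i_0)\le K\Jt$.
\end{lemma}

\begin{proof}
On compact subsets of $(0,T)\times\Omega$, mollifications of $U$ satisfy the inequality everywhere, up to an error that tends to zero uniformly. Integrate along an optimal targeted trajectory over $[\varepsilon,T-\varepsilon]$, remove the mollification, and let $\varepsilon\downarrow0$.
\end{proof}

\section{Priority and loss under partial immunity}\label{sec:partial}

\subsection{Upper bounds on the loss}

We first determine the signs of the co-states.

\begin{lemma}\label{lem:sign}
Let $\hb<\beta$ and $\nu\ge1$. Along an optimal policy in the risk-ordered or the uniform class, $P>0$ and $q\ge0$ on $[0,T)$.
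\end{lemma}

\begin{proof}
Let $t_0\ge0$ be the smallest time such that $P>0$ on $(t_0,T)$. Consider the open subset of $(t_0,T)$ on which $q<\cV$ and $\fS>\fR$. It contains every time with $q\le0$, because $\fS-\fR=\delta P-\nu\beta iq$.

On this subset $v=0$, and we claim that $\dot q<0$ almost everywhere. In the uniform class, $\dot q=a(\fR-\fS)<0$. In the risk-ordered class, $\fS>\fR$ implies that the minimum of $\mathcal H$ over $\U_{\rm tar}$ is attained with $a\le b$. Thus \eqref{eq:psi} holds, and $\dot q=\psi(\fR)-\psi(\fS)<0$. Since $q(T)=0$, it follows that $q>0$ on $(t_0,T)$.

Suppose that $P(t_0)=0$. Then $\fS,\fR\le-\cP$ at $t_0$, so $a=b=1$ just after $t_0$. By \eqref{eq:H}, $H\le\cI i-\nu\beta siq$ at $t_0$. By \eqref{eq:adj}, the right derivative of $P$ at $t_0$ is then at most $-H<0$, a contradiction. Hence $P(t_0)>0$ and $t_0=0$.
\end{proof}

\begin{theorem}\label{thm:upper}
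Let $\hb<\beta$ and $\Lambda=\min\{1+\eta\hb/\gamma,\ 1/m\}$. For all weights, horizons, initial states and $\bar v\ge0$,
\[
\Jo\le\Lambda\,\Jt,\qquad \Ju\le\max\{\Lambda,\beta/\hb\}\,\Jt.
\]
\end{theorem}

\begin{proof}
Let $(\U,K)$ be either $(\U_{\rm ord},\Lambda)$ or $(\U_{\rm uni},\max\{\Lambda,\rho\})$.

\emph{Case 1: $m\hb\le\gamma$.} Here $\Lambda=1+\eta\hb/\gamma$. Let $U$ be the value function of the class $\U$, and fix an interior point of differentiability. Put
\[
\Phi=s\fS+r\fR,\qquad \Phi^+=\max\{\Phi,0\},\qquad M=\min_{(a,b)\in\U}(as\fS+br\fR).
\]
Since $\U$ contains $(1,1)$ and $(m,m)$, we have $M\le\min\{\Phi,m\Phi\}=\Phi-\eta\Phi^+$. As $U_t=-\min\mathcal H$, Lemma \ref{lem:ver} applies once we show that
\[
G(a,b):=as\fS+br\fR+(K-1)(\cI i+\cP\pi)\ge M\quad\text{on }[m,1]^2.
\]
This is clear on $\U$. Since $G$ is affine, it remains to check the vertices outside $\U$.

Consider $(m,1)$, which needs checking only in the uniform class. If $\fS\le(K-1)\cP$, then
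\[
G(m,1)\ge\Phi-\eta s\big(\fS-(K-1)\cP\big)\ge\Phi\ge M.
\]
Otherwise, $q\ge0$ gives $\hb P\ge(\fS+\cP)/\rho>\cP$. Hence $\fR>0$, and $G(m,1)\ge ms\fS+r\fR\ge m\Phi\ge M$.

Now consider $(1,m)$. Equations \eqref{eq:H} and \eqref{eq:Hpos} give $\gamma P\le\cP+\cI i+m\Phi^+$. Using $r\le1$ and $m\hb\le\gamma$, we obtain
\[
r\fR\le\Big(\frac{\hb}{\gamma}-1\Big)\cP r+\frac{\hb}{\gamma}\,\cI i+\Phi^+.
\]
Moreover, $K-1\ge\eta\hb/\gamma\ge\hb/\gamma-1$. Therefore
\[
G(1,m)=\Phi-\eta r\fR+(K-1)(\cI i+\eta\cP r)\ge\Phi-\eta\Phi^+\ge M.
\]

\emph{Case 2: $m\hb>\gamma$.} Here $\Lambda=1/m$. For $\nu\in[1,1/m]$, let $g(\nu)$ be the optimal cost in the class $\U$ for the auxiliary system with weights $(\cP,\cV,\nu\cI)$. The function $g$ is Lipschitz. For almost every $\nu$, along an optimal trajectory,
\[
g'(\nu)=\int_0^T(\cI i-\beta asiq)\,dt.
\]
By Lemma \ref{lem:sign}, $\cP+b\fR=(1-b)\cP+b\hb P\ge0$. Thus \eqref{eq:adj}, with $\nu\cI$ in place of $\cI$, gives $\dot P\ge-\nu(\cI i-\beta asiq)$. Integration yields $\nu g'(\nu)\ge P(0)>0$. Hence $g(1)\le g(1/m)$, and it suffices to prove $g(1/m)\le K\Jt$.

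Let $U$ be the value function of the auxiliary problem with $\nu=1/m$. Given $(a,b,v)$ for the original system, use $(a',b',v)$ in the auxiliary one, where $(a',b')=(a,b)$ if $(a,b)\in\U$, and $(a',b')=(\bar u,\bar u)$ otherwise. By Lemma \ref{lem:avg}, $\dot i$ is unchanged, and the auxiliary running cost is at most $K$ times the original one. The auxiliary $\dot s$ is at most the original $\dot s$, because $\nu a'\ge1\ge a$. Since $U_s\ge0$ by Lemma \ref{lem:sign}, the equation $U_t+\min\mathcal H=0$ implies the hypothesis of Lemma \ref{lem:ver}.
\end{proof}

\subsection{Optimality of protecting the recovered first}

Let $\hb<\gamma<\beta$. The infection-free state at which $A=\gamma$, that is, the herd immunity state, is
\[
s_H=\frac{\gamma-\hb}{\beta-\hb},\qquad r_H=\frac{\beta-\gamma}{\beta-\hb}.
\]
For an initial state with $s_0>s_H$, define
\[
\tau_H=\frac1\beta\log\frac{s_0}{s_H},\qquad \theta_H=\frac1{m\hb}\log\frac{\gamma-m\hb r_0}{\gamma-m\hb r_H}.
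\]
By \eqref{eq:clock}, these are the exposures needed to bring $s$ to $s_H$ with $a=1$, and $r$ to $r_H$ with $b=m$. The policy constructed below ends the epidemic exactly at herd immunity, an idea familiar from SIR control \cite{bliman,rachel}.

\begin{prop}\label{prop:inv}
Let $\hb<\gamma<\beta$, $\bar v=0$, $\cI=1$, $s_0>s_H$ and $m\theta_H<\tau_H\le\theta_H$. Write $J^\infty=\lim_{\cP\downarrow0}\lim_{T\to\infty}J$. Then
\[
\Jt^\infty=\theta_H<\Jo^\infty,\qquad \Jo^\infty\ge\theta_H+\frac{\hb r_0}{\gamma}(\tau_H-m\theta_H).
\]
In particular, for each sufficiently small $\cP$ and all sufficiently large $T$, every optimal targeted policy has $b<a$ on a set of positive measure.
\end{prop}

\begin{proof}
Since $dr/d\theta\ge\gamma-\hb$, every policy has $N\le1/(\gamma-\hb)$. The optimal costs are thus bounded, and the limits exist by monotonicity.

\emph{Upper bound.} In \eqref{eq:clock}, take $b=m$ throughout. Take $a=1$ until the exposure is $(\tau_H-m\theta_H)/\eta$, and $a=m$ afterwards. At $\theta=\theta_H$, this gives $(s,i,r)=(s_H,0,r_H)$. The function
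\[
e^{m\hb\theta}\,\frac{di}{d\theta}=\beta as\,e^{m\hb\theta}-(\gamma-m\hb r_0)
\]
is strictly decreasing, so $i>0$ on $[0,\theta_H)$. As $i$ is Lipschitz in $\theta$, the time $\int d\theta/i$ diverges. We have therefore defined a policy for all $t\ge0$, whose state tends to $(s_H,0,r_H)$.

Follow this policy until a time $t_1$, and then set $a=b=1$. The solution of \eqref{eq:clock} with $a=b=1$ that starts at $(s_H,r_H)$ satisfies $e^{\hb\theta}\,di/d\theta=\beta s_H(e^{-\delta\theta}-1)$. It thus has $1-s-r<0$ at any given exposure $\varepsilon>0$. By continuity, if $t_1$ is large enough, the true trajectory gains less than $\varepsilon$ exposure after $t_1$. Hence $\Jt\le\theta_H+\varepsilon+\cP t_1$ for every $T$, and $\Jt^\infty\le\theta_H$.

\emph{Lower bounds.} Fix $\cP>0$, take optimal policies in either class, and let $T\to\infty$. Both $N$ and $\Pi$ stay bounded. Since $A-\gamma=\delta(s-s_H)-\hb i$ and $s$ decreases, \eqref{eq:log} gives
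\[
\log(1/i_0)\ge\delta\big(s(T/2)-s_H\big)\,T/2-O(1).
\]
Hence $s(T/2)\le s_H+o(1)$. Choose $t_*\in[T/2,T]$ with $i(t_*)\le2N/T$, and put $\theta_*=\theta(t_*)\le N$. Then $r(t_*)\ge r_H-o(1)$ and $\int_0^{\theta_*}a\,d\theta\ge\tau_H-o(1)$. Dividing the equation for $r$ in \eqref{eq:clock} by $\gamma-m\hb r$ and integrating, we get
\begin{equation}\label{eq:lower}
\theta_*\ge\theta_H+\int_0^{\theta_*}(b-m)\frac{\hb r}{\gamma-m\hb r}\,d\theta-o(1).
\end{equation}
This proves $\Jt^\infty\ge\theta_H$.

In the risk-ordered class we also have $b\ge a$. Fix $\theta_0\in[0,\tau_H-m\theta_H)$. For $\theta\ge\theta_0$, we have $r\ge r_1:=r_0+(\gamma-\hb)\theta_0$. The integral in \eqref{eq:lower} is therefore at least
\[
\frac{\hb r_1}{\gamma-m\hb r_1}(\tau_H-m\theta_*-\theta_0)-o(1).
\]
Solving for $\theta_*$ gives
\[
\Jo^\infty\ge\theta_H+\frac{\hb r_1}{\gamma}(\tau_H-m\theta_H-\theta_0).
\]
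The choice $\theta_0=0$ gives the stated bound, and any $\theta_0>0$ gives $\Jo^\infty>\theta_H$.
\end{proof}

\subsection{Sharpness of the bounds}

The next example accounts for the factor $\rho$. It applies under both kinds of immunity.

\begin{prop}\label{prop:rho}
Let $\beta\ne\hb$, $\gamma=\min\{\beta,\hb\}$ and $m\in(0,1)$. For every $\varepsilon>0$, there is an instance with $\cP/\cI<\varepsilon$ and $\Ju/\Jt>\rho-\varepsilon$.
\end{prop}

\begin{proof}
Let $\beta_+=\max\{\beta,\hb\}$, and place a fraction $\mu\in(0,1)$ of the uninfected in the group with rate $\beta_+$. Put $\alpha=\mu(\beta_+-\gamma)$, and fix $0<\xi<\min\{\alpha,\eta\mu\beta_+\}$. Take $\bar v=0$, $\cP=1$ and $\cI=e^{-(\alpha-\xi)T}/i_0$.

For fixed $T\ge1$, let $i_0\downarrow0$ and put $j=i/i_0$. Uniformly over policies, $s$ and $r$ become constant with $A=\gamma+\alpha$, and the problem converges to
\[
\dot j=(\alpha-w)j,\qquad j(0)=1,\qquad J=\Pi+e^{-(\alpha-\xi)T}\int_0^Tj\,dt.
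\]
Protecting only the group at higher risk, so that $w=\xi$, costs at most $\xi T/\beta_++1/(\alpha-\xi)$.

For a uniform policy, put $W=\int_0^Tw\,dt$. Then $\Pi=W/A$, and $j\ge e^{\alpha(T-1)-W}$ on $[T-1,T]$. Its cost is thus at least
\[
W/A+e^{\xi T-W-\alpha}\ge\xi T/A-O(1),
\]
uniformly in $W$. As $T\to\infty$, the lower limit of the ratio is at least $\beta_+/A$. This tends to $\rho$ as $\mu\downarrow0$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $m\in(0,1)$. The suprema below are also taken over weights, horizons, initial states and $\bar v$.
\begin{enumerate}[(i)]
\item For fixed $\hb<\gamma<\beta$, we have $\sup\Jo/\Jt\ge1+\eta\hb r_H/\gamma>1$.
\item For fixed $\hb<\gamma$, we have $\sup_{\beta>\hb}\Jo/\Jt=1+\eta\hb/\gamma$.
\item For fixed $\hb<\beta$, we have
\[
\sup_{\gamma\ge\hb}\frac{\Jo}{\Jt}=2-m,\qquad \sup_{\gamma\ge\hb}\frac{\Ju}{\Jt}=\max\Big\{2-m,\ \frac{\beta}{\hb}\Big\}.
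\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), take $r_0$ slightly below $r_H$ and set $s_0=s_He^{\beta\theta_H}$, so that $\tau_H=\theta_H$. Since $\beta s_H+\hb r_H=\gamma$, we have
\[
i_0=(r_H-r_0)-(s_0-s_H)=\eta\hb r_H\theta_H+O(\theta_H^2)>0.
\]
Proposition \ref{prop:inv} gives $\Jo^\infty/\Jt^\infty\ge1+\eta\hb r_0/\gamma$. Now let $r_0\uparrow r_H$.

The upper bounds in (ii) and (iii) follow from Theorem \ref{thm:upper}. For the lower bounds, use (i) and note that $r_H\to1$ both as $\beta\to\infty$ and as $\gamma\downarrow\hb$. For the uniform class, use also $\Ju\ge\Jo$ and Proposition \ref{prop:rho}.
\end{proof}

\section{Priority and loss under compromised immunity}\label{sec:comp}

We now assume $\hb>\beta$, the main case of \cite{maitra}. Here $\rho=\hb/\beta$, and risk-ordered means $b\le a$. Define
\[
\chi=1-\rho^{-\rho/(\rho-1)}\in(1-1/e,\ 1).
\]

\subsection{Exact cost threshold for priority by risk}

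We need one computation. Suppose that $a=b=1$ and $v=0$ on $(t_1,T)$. There, $\mathcal H$ equals the constant $H=\cI i(T)$, whether or not the policy is optimal. Put $n=p-q$. Combining \eqref{eq:H} and \eqref{eq:adj} gives $\dot p=\hb ip-H/i$ and $\dot n=\beta in-H/i$. Hence
\begin{equation}\label{eq:pn}
p(t_1)=H\int_{t_1}^T\frac{e^{-\hb(\theta(t)-\theta(t_1))}}{i(t)}\,dt,\qquad
n(t_1)=H\int_{t_1}^T\frac{e^{-\beta(\theta(t)-\theta(t_1))}}{i(t)}\,dt.
\end{equation}
In this notation, $\fS=\beta in-\cP$ and $\fR=\hb ip-\cP$.

\begin{theorem}\label{thm:comp}
Fix $\hb>\beta$.
\begin{enumerate}[(i)]
\item If $\cP/\cI\le\chi$, every optimal targeted policy has $v=0$, and there is $t_1\in[0,T)$ such that $b=m$ on $(0,t_1)$ and $a=b=1$ on $(t_1,T)$, almost everywhere. In particular, $\Jo=\Jt$.
\item For each $m\in(0,1)$, the supremum of $\Ju/\Jt$ over all $\gamma$ and all instances with $\cP/\cI\le\chi$ equals $\hb/\beta$.
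\item For any weights with $\cP/\cI>\chi$, there are $\gamma$, $m$, $\bar v$, $T$ and an initial state for which $\Jo>\Jt$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $t_0\ge0$ be the smallest time such that $P>0$ on $(t_0,T)$. At any time in this interval with $q\ge0$, we have $\fS-\fR=-\delta P-\beta iq<0$. Near such a time, $\dot q\ge\psi(\fR)-\psi(\fS)>0$. Since $q(T)=0$, it follows that $q<0$ on $(t_0,T)$. By \eqref{eq:adj}, $\dot P<0$ almost everywhere on the part of this interval where $\fR<\cI-\cP$. As $\cI>\cP$, this excludes $P(t_0)=0$, so $t_0=0$. We conclude that $v=0$, and that once $\fR\le0$, it is negative at all later times.

Let $t_1\ge0$ be the smallest time such that $\fS<0$ and $\fR<0$ on $(t_1,T]$. On this interval $a=b=1$, and we are done if $t_1=0$. Otherwise, $\max\{\fS(t_1),\fR(t_1)\}=0$. Put $\Theta=\theta(T)-\theta(t_1)$. On $(t_1,T)$ we have $\dot P\le i(\hb P-\cI)$, so
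\[
\cI(1-e^{-\hb\Theta})\le\hb P(t_1)\le\cP\le\chi\cI.
\]
By the definition of $\chi$, this means $e^{\delta\Theta}\le\rho$. Now \eqref{eq:pn} gives $n(t_1)<e^{\delta\Theta}p(t_1)\le\rho\,p(t_1)$, that is, $\fS(t_1)<\fR(t_1)$. Hence $\fR(t_1)=0$. It follows that $\fR>0$, and so $b=m$, on $(0,t_1)$.

(ii) Take an optimal targeted policy, and let $\bar u(t)$ be its average from Lemma \ref{lem:avg}. By (i), $\bar u\le a$. Let $(\tilde s,\tilde\imath)$ be the trajectory of the uniform policy $\bar u(t)$ with $v=0$:
\[
\dot{\tilde s}=-\beta\bar u\tilde s\tilde\imath,\qquad
\dot{\tilde\imath}=\big[\bar u\big(\hb(1-\tilde\imath)-\delta\tilde s\big)-\gamma\big]\tilde\imath.
\]
This system is cooperative in $(-\tilde s,\tilde\imath)$. The targeted trajectory satisfies the second equation, and it satisfies $-\dot s\ge\beta\bar usi$. Kamke's comparison theorem \cite{smith} gives $\tilde\imath\le i$. Since $\cP\le\cI$,
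\[
\cP(1-\bar u)(1-\tilde\imath)+\cI\tilde\imath\le\cP(1-\bar u)(1-i)+\cI i\le\rho\cP\pi+\cI i.
\]
Thus $\Ju\le\rho\Jt$. Proposition \ref{prop:rho} gives the matching lower bound.

(iii) Put $F(\Theta)=\rho^{-1}e^{\delta\Theta}(1-e^{-\hb\Theta})$. For $\Theta>(\log\rho)/\delta$, this function increases from $\chi$ to infinity and exceeds $1-e^{-\hb\Theta}$. Taking $\Theta$ slightly above the root of $F=\cP/\cI$, we obtain
\[
1-e^{-\hb\Theta}<\cP/\cI<F(\Theta).
\]
Let $\bar v=0$, and consider first the policy $a=b=1$ from the boundary state $s_0=0$, $i_0=1/2$. For $\gamma>\hb$, its total exposure is $\hb^{-1}\log\big(1+\hb/(2(\gamma-\hb))\big)$. Choose $\gamma$ so that this equals $\Theta$.

As $T\to\infty$, \eqref{eq:adj} gives $\hb P(0)\to\cI(1-e^{-\hb\Theta})$. Since $\int_0^\infty dt/i=\infty$, \eqref{eq:pn} gives $n(0)/p(0)\to e^{\delta\Theta}$. Hence $\fS(0)\to\cI F(\Theta)-\cP$, and we may fix $T$ with $\fS(0)>0>\fR(0)$.

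As $s_0\downarrow0$ and $m\uparrow1$, the solutions of \eqref{eq:sys} and \eqref{eq:adj} converge to the ones just considered, uniformly over all policies. For suitable $s_0>0$ and $m<1$, every optimal targeted policy therefore has $(a,b)=(m,1)$ near $t=0$. Such a policy is not risk-ordered.
\end{proof}

\subsection{Unbounded loss when protection is expensive}

\begin{prop}\label{prop:unb}
For fixed $\hb>\beta$, the ratio $\Jo/\Jt$ is unbounded as $\gamma$, $m$, $\bar v$, the weights, the horizon and the initial state vary.
\end{prop}

\begin{proof}
By continuity, we may take $m=\bar v=0$. For small $h>0$, set
\[
\gamma=\hb-\delta h,\qquad s_0=2h,\qquad i_0=\tfrac12,\qquad \cP=1,\qquad \cI=1/\log(1/h).
\]
Then $A-\gamma=\delta(h-s)-\hb i$. Also $r\ge1/3$ under every policy, since $\dot r\ge0$ whenever $r\le\gamma/\hb$.

Put $\theta_1=\beta^{-1}\log(4/3)$ and $\kappa=\delta\theta_1/2$. Use $(a,b)=(0,1)$ until $i=\kappa h$, and no protection afterwards. In the first phase, $s=2h$ and $\dot i\le-\hb i^2$. This phase lasts at most $1/(\hb\kappa h)$, so $\Pi\le2/(\hb\kappa)$, and its exposure is at most $\hb^{-1}\log(1/(\kappa h))$. In the second phase, $s\ge3h/2$ and $di/d\theta\le-\delta h/2$ as long as the further exposure is at most $\theta_1$. Since $i$ stays positive, that exposure never reaches $\theta_1$. Thus $\Jt$ is bounded uniformly in $h$ and $T$.

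Suppose that $\Jo\le C$ for all small $h$ and all $T$. Fix $h$, take optimal risk-ordered policies, and let $T\to\infty$. Then $N$ and $\Pi$ stay bounded. If $s(T/2)<h/2$, the passage of $s$ from $h$ to $h/2$ requires exposure at least $(\log2)/\beta$. Hence, at some time before $T/2$, we have $s\le h$ and $i\ge1/(\beta T)$. Integrating \eqref{eq:log} from that time gives
\[
\log i(T)\ge-\log(\beta T)+\delta hT/4-O(1),
\]
which is impossible for large $T$. Thus $s(T/2)\ge h/2$, and $b\le a$ gives $\int_0^{T/2}bi\,dt\le(\log4)/\beta$.

For large $T$, $i$ reaches $h$ before $T/2$, because $N$ is bounded. Until then $s-h\le i$, and so
\[
-\frac{d}{dt}\log i\le\gamma-bA\le\gamma(1-b)+2\hb bi.
\]
Integration gives $\log(1/(2h))\le3\hb C+2\rho\log4$. This is false for small $h$.
\end{proof}

\subsection{Practical implications}

Priority by risk overlooks the fact that a first infection changes a person's future risk, whereas a reinfection does not. Under partial immunity, if the epidemic must end through herd immunity, some first infections are unavoidable, while reinfections add no immunity. Protection can then be better spent on the recovered, although Theorem \ref{thm:upper} shows that for $\hb\le\gamma$ this never halves the cost. Under compromised immunity, a first infection does lasting harm. This can justify protecting the susceptible alone, but only when $\cP>\chi\cI$. These conclusions concern the cost \eqref{eq:cost}, and they assume that each person's status is known.

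\section{Numerical examples}\label{sec:num}

The values below are evaluations of our formulas, with $m=0.2$ as in \cite{maitra}. Table \ref{tab} gives two instances of Proposition \ref{prop:inv}. In the first, recovery removes $90\%$ of the infection risk, yet risk-ordered policies are suboptimal for cheap protection and long horizons. In the second, the limiting loss $\Jo^\infty/\Jt^\infty$ is at least $1.54$, and Theorem \ref{thm:upper} bounds it by $1.72$.

\begin{table}[h]
\centering
\caption{Two instances with $\beta=3$, $\gamma=1$ and no vaccination.}\label{tab}
\begin{tabular}{cccccc}
\hline
$\hb$ & $(s_0,i_0,r_0)$ & $m\theta_H$ & $\tau_H$ & $\theta_H$ & $\Lambda$\\
\hline
0.3 & $(0.8,\,0.2,\,0)$ & 0.152 & 0.376 & 0.758 & 1.24\\
0.9 & $(0.08,\,0.12,\,0.8)$ & 0.036 & 0.173 & 0.181 & 1.72\\
\hline
\end{tabular}
\end{table}

In Case 2 of \cite{maitra}, $\rho=2$ and $\cP/\cI=0.06<\chi=3/4$. Priority by risk is therefore optimal there, and the uniform optimum costs at most twice the targeted one. Their Case 1 has $\cP/\cI>\chi$, so our upper bounds do not cover it. In their Case 3, Theorem \ref{thm:upper} gives only the factor $1/m=5$.

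\section{Conclusions and future work}\label{sec:conc}

We have shown that priority by infection risk can fail in the SIRI model under both kinds of immunity. We determined the worst-case losses of risk-ordered and uniform protection in two regimes: partial immunity with $\hb\le\gamma$, and compromised immunity with $\cP\le\chi\cI$.

Two questions remain open. For $\gamma<\hb<\beta$, our bound $\Lambda$ can be as large as $1/m$, but we know no instance with $\Jo>2\Jt$. It would be interesting to decide whether the factor $2$ holds there too. Under compromised immunity, the dependence of the worst-case loss on $\cP/\cI$ above $\chi$ remains to be determined.

\end{document}
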